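# Efficient multistage $t$-tests in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests of $\mu=0$ for i.i.d. $N_d(\mu,\sigma^2I)$ data with unknown $\sigma$ are studied as $d\to\infty$ and the common bound $\alpha$ on the two error probabilities tends to zero. The alternative is that the direction of $\mu$ lies in a given compact set and $|\mu|/\sigma\ge a$. A test is called efficient if it asymptotically attains the minimax expected sample size of fully sequential tests under the null hypothesis and at every value of $|\mu|/\sigma$ in a fixed interval $[a,b]$. Two stages never suffice for efficiency. Three stages suffice for every set of directions if $d=o(\log^2(1/\alpha))$. This is sharp: once $d$ is at least of order $\log^2(1/\alpha)$, every $k\ge3$ is the least sufficient number of stages for some set. When the directions form an orbit of a group of orthogonal matrices, $k\ge3$ stages suffice if and only if $\kappa^{k-2}\le a/b$, where $\kappa$ is the limiting ratio of the detection thresholds at a small fixed level and at level $\alpha$.

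*AMS subject classifications:* primary 62L10; secondary 62F05, 62H15.

*Keywords and phrases:* multistage hypothesis test, asymptotic efficiency, detection threshold, sparse alternative, Ehrhard's inequality.

## 1. Introduction

Lorden [17] found that, for separated hypotheses in a one-parameter exponential family, three stages are enough to match Schwarz's [20] sequential test and Hoeffding's [12] lower bound to first order. He also found that two stages are in general too few. Bartroff [2] carried these results over to the $t$-test. He warned that this problem might be misleadingly simple, and asked whether the properties of optimal tests persist for hypotheses of dimension greater than one. Bartroff and Lai [3] then obtained efficient three-stage tests about a real function of a multiparameter natural parameter. Related results are known for dependent data [23] and for best arm identification [15], and the survey [4] gives three as the general answer. In these works the dimension is fixed while the error probabilities tend to zero.

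Tao, Zhang and Zhou [21] and Tuynman and Degenne [22] showed that the number of stages must grow if the effect size ranges over sufficiently many scales. Xing and Fellouris [24] studied multistage tests for a growing number of data streams, each sampled and classified separately. For a single hypothesis about a high-dimensional mean, the fixed-sample theory of Ingster [14], Donoho and Jin [9] and Arias-Castro, Candès and Plan [1] supplies sharp detection thresholds. None of this work says how many stages an efficient test of such a hypothesis needs.

Here we study that question for the hypothesis that a normal mean vector vanishes. The covariance is an unknown multiple of the identity, the dimension $d$ tends to infinity, and both error probabilities are at most $\alpha\to0$. The hypotheses are separated. Efficiency, in the minimax sense over directions, is required under the null hypothesis and for effect sizes in a fixed interval $[a,b]$. Theorem 3.1 shows that Lorden's converse holds for every compact set of alternative directions. His three-stage theorem, however, has a critical dimension. By Theorem 3.6 it holds for all sets of directions exactly when $d=o(\log^2(1/\alpha))$. When the directions form an orbit of a group of orthogonal matrices, Theorem 3.4 determines the least number of stages at every rate of growth of $d$:

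$$
k^*=2+\max\left\{1,\left\lceil\frac{\log(b/a)}{\log(1/\kappa)}\right\rceil\right\}.
$$

The number $\kappa\in[0,1]$, defined in (2.3), compares the signal needed for detection at a small fixed level with that needed at level $\alpha$, and $k^*=\infty$ if $\kappa=1$. For example, let $\alpha=1/d$ and $b/a=4$, and let the alternatives have $m$ nonzero coordinates of equal magnitude. Then $k^*=3$ for $m\ge\sqrt d$, $k^*=6$ for $m=1$, and $k^*=\infty$ for $m=\lfloor d^{1/3}\rfloor$. For orbits in which no test has nontrivial power below the detection threshold, Theorem 4.1 gives the cost of using fewer stages, to within three stages.

The formula has a simple explanation. A sample that shows no signal rules out only a limited range of effect sizes, so an efficient test can then multiply its sample size by at most $\kappa^{-2}$. Once the signal is detectable, Ehrhard's inequality [10] shows that its size can be estimated, whether or not its direction can. Lorden's last two stages then finish the test.

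Several tools are borrowed. Convexity of optimal acceptance regions goes back to Birnbaum [5]. Smoothing a test and applying reverse hypercontractivity is the method of Liu, van Handel and Verdú [16]; Nagda and Wein [18] also use that inequality to strengthen Gaussian tests. Our lower bound passes through successively harder alternatives, as do those of [21, 22].

## 2. Multistage $t$-tests

Let $X_1,X_2,\ldots$ be i.i.d. $N_d(\mu,\sigma^2I)$, with $\mu$ and $\sigma>0$ unknown. Given $a>0$ and a nonempty compact set $U$ of unit vectors, we test

$$
H_0:\mu=0\quad\text{vs.}\quad H_1:\mu=\sigma su\ \text{ for some } s\ge a,\ u\in U .
$$

Write $P_{s,u,\sigma}$ for the law of the data when $\mu=\sigma su$. Call $U$ *homogeneous* if the group of orthogonal matrices preserving $U$ acts transitively on it. Examples are the sphere, the coordinate vectors, sparse sign vectors, and rank-one matrices of unit norm.

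Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and an independent randomizing variable. Let $\mathcal C(\alpha)$ consist of all sequential tests whose error probabilities are at most $\alpha$ throughout $H_0$ and $H_1$. The sample size of a test is denoted by $N$. A test has *$k$ stages* if there are stopping times $0=N_0\le N_1\le\dots\le N_k=N$ such that $N_j$ is $\mathcal F_{N_{j-1}}$-measurable. In that case

$$
\{N_{j-1}\le n,\ N_j\in B\}\in\mathcal F_n\quad\text{for every } n \text{ and } B. \tag{2.1}
$$

Fix $b>a$ and put $S=\{0\}\cup[a,b]$. All limits are taken along a sequence of problems $(d,U,\alpha)$ in which $d\to\infty$ and $A=\log(1/\alpha)\to\infty$, while $a$ and $b$ stay fixed. Let

$$
n^*(s)=\inf_{\mathcal C(\alpha)}\ \sup_{u,\sigma}E_{s,u,\sigma}N .
$$

The *inefficiency* of a sequence of tests that eventually belong to $\mathcal C(\alpha)$ is

$$
\limsup\ \sup_{s\in S}\ \sup_{u,\sigma}\ E_{s,u,\sigma}N/n^*(s).
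$$

The tests are *efficient* if this equals 1. Let $k^*$ be the least $k$ for which efficient $k$-stage tests exist, with $k^*=\infty$ if there is none.

Our results are expressed through a one-observation problem. Let $Z\sim N_d(0,I)$. For $x,y>0$ with $x+y<1$, let $r(x,y)$ be the least $r$ for which some test based on $\theta+Z$ has level $x$ at $\theta=0$ and type II error at most $y$ at every $\theta\in rU$. This function is nonincreasing in each argument. Define

$$
r_1=r(\alpha,\tfrac12),\quad r_0=r(\tfrac12,\alpha),\qquad n(s)=r_1^2/s^2\ \ (s>0),\quad n(0)=r_0^2/a^2, \tag{2.2}
$$

$$
\kappa=\lim_{\varepsilon\downarrow0}\ \limsup\ \frac{r(\varepsilon,1/2)}{r_1}\in[0,1]. \tag{2.3}
$$

We need four lemmas before defining the multistage test. Write $z_x=\Phi^{-1}(1-x)$. Ehrhard's inequality [10] says that $\Phi^{-1}(P(Z\in C))$ is concave under Minkowski combinations of convex sets $C$. Applied to the translates of a single convex set with $0<P(Z\in C)<1$, it shows that

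$$
\theta\mapsto\Phi^{-1}\big(P(\theta+Z\in C)\big)\ \text{ is concave.} \tag{2.4}
$$

**Lemma 2.1.** *Let $r=r(x,y)$. Then $z_x+z_y\le r<\infty$, and there is a closed convex set $C=C(x,y)$ with $P(Z\in C)=1-x$ and*

$$
P(\lambda ru+Z\in C)\le\Phi\big(z_x-\lambda(z_x+z_y)\big)\qquad(\lambda\ge1,\ u\in U). \tag{2.5}
$$

*There is also a prior on $U$ under which every level-$x$ test has average type II error at least $y$ on $r'U$, for every $r'\le r$. If $U$ is homogeneous, the prior can be taken invariant and the reverse of (2.5) holds for $0\le\lambda\le1$.*

*Proof.* Let $v(t)$ be the minimax type II error on $tU$ among level-$x$ tests. It is continuous, because $N(tu,I)$ and $N(t'u,I)$ are within $|t-t'|$ in total variation. It is nonincreasing, because for $0<\lambda<1$ and an independent copy $Z'$ of $Z$, the map $Y\mapsto\lambda Y+\sqrt{1-\lambda^2}Z'$ turns $N(\theta,I)$ into $N(\lambda\theta,I)$. Also $v(0)=1-x>y$, and the chi-square test shows that $v(t)\to0$ as $t\to\infty$. Hence $r<\infty$ and $v(r)=y$. The Neyman–Pearson lemma for a single $u$ gives $r\ge z_x+z_y$.

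The level-$x$ tests and the priors on $U$ form convex sets that are compact in the weak* and weak topologies. The average type II error is affine and continuous in each argument, so there is a saddle point. Let $\pi$ be its prior. It has the stated property at $r$, and by the map above also at smaller $r'$. The saddle test is most powerful against the mixture with likelihood ratio

$$
L_r(w)=\int\exp(r\langle u,w\rangle-r^2/2)\,\pi(du).
$$

This function is convex, analytic and nonconstant, so its level sets are null. The test therefore accepts, almost everywhere, on a convex set $C=\{L_r\le c\}$ with $P(Z\in C)=1-x$. If $U$ is homogeneous, construct $C$ from the invariant prior. The test then has constant type II error on $rU$, so it is minimax and that error equals $y$.

By (2.4), $\psi(\lambda)=\Phi^{-1}(P(\lambda ru+Z\in C))$ is concave. It satisfies $\psi(0)=z_x$ and $\psi(1)\le-z_y$, with equality in the homogeneous case. This gives (2.5) and its reverse. □

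The next lemma says that a small increase in the signal improves both error probabilities, by amounts that do not depend on the problem.

**Lemma 2.2.** *For each $q>1$ there is $\beta>0$ with the following property. For $0<\eta\le1/2$ there is $x_0>0$, depending only on $q$ and $\eta$, such that*

$$
r(x^{1+\beta},\eta)\le q\,r(x,1-\eta),\qquad r(\eta,x^{1+\beta})\le q\,r(1-\eta,x)\qquad(x\le x_0). \tag{2.6}
$$

*Moreover, $r_0/2\le r_1\le3r_0$ if $\alpha\le1/32$.*

*Proof.* For $0<\lambda<1$ and measurable $\phi:\mathbb R^d\to[0,1]$, let $T_\lambda\phi(w)=E\phi(\lambda w+\sqrt{1-\lambda^2}Z)$. With norms taken under the standard Gaussian measure, the inequalities of Nelson [19] and Borell [6] give

$$
\|T_\lambda\phi\|_2\le\|\phi\|_{1+\lambda^2},\qquad \|T_\lambda\phi\|_{1-1/\lambda}\ge\|\phi\|_{1-\lambda}.
$$

Put $f=T_\lambda\phi$ and $g(\theta)=E\phi(\theta+Z)$. Apply these inequalities to $\phi(\theta+\cdot)$, and use $\phi^{1+\lambda^2}\le\phi\le\phi^{1-\lambda}$ and Markov's inequality. For every $c>0$,

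$$
P\{f(\theta/\lambda+Z)\ge c\}\le c^{-2}g(\theta)^{2/(1+\lambda^2)},\qquad
P\{f(\theta/\lambda+Z)<c\}\le c^{(1-\lambda)/\lambda}g(\theta)^{-1/\lambda}. \tag{2.7}
$$

Take $\lambda=1/q$ and $1<1+\beta<2/(1+\lambda^2)$. Choose $c$ so that $c^{(1-\lambda)/\lambda}\eta^{-1/\lambda}=\eta$. Choose $x_0<\eta$ so that $c^{-2}x^{2/(1+\lambda^2)}\le x^{1+\beta}$ for $x\le x_0$. If $\phi$ is the indicator of the complement of $C(x,1-\eta)$, the test that rejects when $f\ge c$ proves the first inequality in (2.6). If $\phi$ is the indicator of $C(1-\eta,x)$, the test that accepts when $f\ge c$ proves the second.

Taking $\lambda=2$ in (2.5) for $C(\alpha,1/2)$ gives $r_0\le2r_1$. Finally, let $\phi$ be the indicator of $C(1/2,\alpha)$, take $\lambda=1/3$, and reject when $f<2\alpha$. By (2.7) the level is at most $32\alpha^2\le\alpha$. Since $Ef(3r_0u+Z)\le\alpha$, the power at $3r_0u$ is at least $1/2$. □

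Our tests use the vector of $t$-statistics with pooled variance,

$$
Y_n=\frac{\sqrt n\,\overline X_n}{\widehat\sigma_n},\qquad \widehat\sigma_n^2=\frac1{(n-1)d}\sum_{i=1}^n|X_i-\overline X_n|^2 .
$$

Fix $q\in(1,3/2]$; it will tend to 1 at the end of each argument. With $\beta$ from Lemma 2.2 and $\alpha'=\alpha^{1+\beta}$, let

$$
C_1=C(\alpha',\tfrac12),\quad C_0=C(q-1,\alpha'),\quad M_0=\lceil q^{10}n(0)\rceil,\quad \overline n=\lceil4q^{16}n(a)\rceil .
$$

By Lemma 2.2, eventually $M_0\le\overline n\le36q^{16}n(0)+1$.

**Lemma 2.3.** *Uniformly in $u\in U$, $\sigma>0$, $s\ge a$ and integers $n\ge n(b)$,*

$$
P_{0,u,\sigma}(Y_n\notin C_1)+P_{s,u,\sigma}(Y_{M_0}\in C_0)+P_{s,u,\sigma}(Y_{\overline n}\in C_1)=o(\alpha), \tag{2.8}
$$

$$
P_{s,u,\sigma}(Y_n\in C_1)=o(1)\quad\text{if } n\ge q^6n(s), \tag{2.9}
$$

$$
P_{0,u,\sigma}(Y_{M_0}\notin C_0)\le q-1+o(1). \tag{2.10}
$$

*Proof.* We have $Y_n=V^{-1/2}(\theta+Z)$, where $\theta=\sqrt n\mu/\sigma$ and $V=\widehat\sigma_n^2/\sigma^2$ is independent of $Z$. The variable $V$ is distributed as $\chi^2_\nu/\nu$ with $\nu=(n-1)d$. For a Borel set $B$, put

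$$
p(B)=\sup_{1/q\le t\le q}P(t\theta+Z\in B).
$$

Given $V=v$, compare the law of $Y_n$ with $N(v^{-1/2}\theta,I)$. For fixed $\gamma>1$, the $\gamma$th moment of their likelihood ratio under the latter law is

$$
\left(\frac{v^\gamma}{1+\gamma(v-1)}\right)^{d/2}=\exp\{O(d(v-1)^2)\}\qquad(v\to1).
$$

Since $E\,d(V-1)^2=2/(n-1)$, the case $\gamma=2$ gives

$$
P(Y_n\in B)\le p(B)+o(1)\quad\text{as } n\to\infty, \tag{2.11}
$$

uniformly in $B$, $\mu$ and $\sigma$.

All sample sizes in the lemma are at least $z_\alpha^2/b^2\sim2A/b^2$. Hence $w^2=16A/\nu$ satisfies $w\to0$ and $dw^2=O(1)$. The standard chi-square bound gives $P(|V-1|>w)\le2e^{-\nu w^2/8}=2\alpha^2$. By Hölder's inequality,

$$
P(Y_n\in B)\le2\alpha^2+O(1)\,p(B)^{1-1/\gamma}.
$$

Choose $\gamma$ with $(1+\beta)(1-1/\gamma)>1$. The right side is then $o(\alpha)$ whenever $p(B)\le\alpha'$.

By (2.6), eventually $r(\alpha',1/2)\le qr_1$ and $r(q-1,\alpha')\le qr_0$. For $t\ge1/q$ it follows that

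$$
ts\sqrt{M_0}\ge r(q-1,\alpha'),\qquad ts\sqrt{\overline n}\ge2r(\alpha',\tfrac12).
$$

So Lemma 2.1 gives $p(B)\le\alpha'$ for each of the three events in (2.8). If $n\ge q^6n(s)$, then $ts\sqrt n\ge q\,r(\alpha',1/2)$, so $p(C_1)\le\Phi(-(q-1)z_{\alpha'})\to0$. This and $P(Z\notin C_0)=q-1$ give (2.9) and (2.10) through (2.11). □

The following lemma takes the place of Hoeffding's bound. It allows the effect size to change with time, which will matter in Section 3.

**Lemma 2.4.** *There are priors $\pi$ on $U$, invariant when $U$ is homogeneous, such that the following hold for each fixed $\lambda\in(0,1)$, uniformly over $\mathcal C(\alpha)$.*

(a) *$P_{0,u,1}(N\le\lambda n(0))\to0$.*

(b) *Let $s_1,\dots,s_n\ge a$ satisfy $\sum s_i^2\le\lambda r_1^2$. Under $Q$, let $u\sim\pi$ and, given $u$, let the $X_i\sim N(s_iu,I)$ be independent. Then $Q(N\le n)\to0$, uniformly in $n$ and the $s_i$.*

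*Proof.* If (a) fails, then along a subsequence the test accepts by time $\lambda n(0)$ with null probability at least some $\eta\in(0,1/2]$. It does so with probability at most $\alpha$ when $s=a$. By sufficiency, $r(1-\eta,\alpha)\le\sqrt\lambda\,r_0$. But (2.6) gives $r_0\le q'r(1-\eta,\alpha)$ eventually for every fixed $q'>1$, a contradiction.

For fixed $K\ge2$, (2.6) with $x=K\alpha$ and $\eta=1/K$ shows that eventually

$$
r(K\alpha,1-1/K)\ge(1-1/K)r_1 .
$$

This remains true if $K\to\infty$ slowly enough. Let $\pi$ be the prior of Lemma 2.1 for $(x,y)=(K\alpha,1-1/K)$, and define $L_t$ from this prior.

Put $r^2=\sum s_i^2$ and $W=\sum s_iX_i/r$. The likelihood ratio of $Q$ to $P_{0,u,1}$ on $\mathcal F_n$ is $\Lambda=L_r(W)$, and under $Q$ the vector $W$ is distributed as $ru+Z$. The test $\{L_r>1/(K\alpha)\}$ has level $K\alpha$. Hence, eventually,

$$
Q\{\Lambda>1/(K\alpha)\}\le1/K. \tag{2.12}
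$$

Next let $P_a=\int P_{a,u,1}\,\pi(du)$. Its likelihood ratio on $\mathcal F_n$ is $\Lambda_a=L_t(\sqrt n\,\overline X_n)$ with $t=a\sqrt n$. Under $Q$, the vector $\sqrt n\,\overline X_n$ is distributed as $t'u+Z$ with $t'=\sum s_i/\sqrt n\ge t$. The set $B=\{L_t\le K^{-1/2}\}$ is convex. Put $p_u(v)=P(vu+Z\in B)$. If $B$ is not null, (2.4) gives

$$
p_u(t)\ge\min\{p_u(0),p_u(t')\}\ge p_u(0)\,p_u(t').
$$

Averaging over $u$ yields

$$
Q\{\Lambda_a\le K^{-1/2}\}\le\frac{E[L_t(Z);Z\in B]}{P(Z\in B)}\le K^{-1/2}. \tag{2.13}
$$

If $B$ is null, the left side is zero.

Outside the events in (2.12) and (2.13), we have $\Lambda\le1/(K\alpha)$ and $dQ/dP_a=\Lambda/\Lambda_a\le1/(K^{1/2}\alpha)$. There, rejection by time $n$ has $Q$-probability at most $1/K$, and acceptance by time $n$ has $Q$-probability at most $K^{-1/2}$. Thus $Q(N\le n)\le2K^{-1}+2K^{-1/2}$. □

From now on, $P_s=\int P_{s,u,1}\,\pi(du)$ for these priors.

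**Theorem 2.5.** *For arbitrary $U$, $n^*(s)\sim n(s)$ uniformly in $s\in S$, and efficient sequential tests exist. Any efficient tests satisfy*

$$
N/n(s)\to1\quad\text{in $P_s$-probability, for each } s\in S. \tag{2.14}
$$

*Proof.* Lemma 2.4, with all $s_i=s$ in part (b), shows that

$$
E_s\big(1-N/n(s)\big)^+\to0 \tag{2.15}
$$

uniformly over $S$ and $\mathcal C(\alpha)$. This gives the lower bound on $n^*(s)$.

For the upper bound, examine the data at $M_0$ and at the boundedly many times $n=\lceil q^in(b)\rceil\le\overline n$, $i\ge0$. At each such $n$, stop and reject if $Y_n\notin C_1$. At $M_0$, stop and accept if $Y_{M_0}\in C_0$. If neither has happened by $\overline n$, stop there and reject if and only if $Y_{\overline n}\notin C_1$.

By (2.8) the error probabilities are $o(\alpha)$. By (2.9) the expected sample size at $s\in[a,b]$ is at most $(q^7+o(1))n(s)$. By (2.10), under $H_0$ it is at most

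$$
M_0+(q-1+o(1))\overline n\le(c(q)+o(1))\,n(0),\qquad c(q)=q^{10}+36(q-1)q^{16}. \tag{2.16}
$$

Letting $q\downarrow1$ slowly along the sequence gives efficient tests. Finally, (2.14) follows from (2.15) and $E_sN\le(1+o(1))n(s)$. □

We now define the $k$-stage $t$-test, for $k\ge3$. It estimates $s$ from the time at which a test of moderate level first rejects. Choose homogeneous sets $U'\supseteq U$ and levels $\varepsilon\to0$. Let $\rho$ and $C'$ be $r(\varepsilon,1/2)$ and $C(\varepsilon,1/2)$, computed for $U'$. We require that $\rho\le qr_0$ eventually. Note that $\rho\ge z_\varepsilon\to\infty$. With $i_*$ the least integer such that $q^{i_*}\ge q^4b^2/a^2$, put

$$
G=r_1^2/\rho^2,\qquad t_i=\lceil q^i\rho^2/b^2\rceil\ \ (0\le i\le i_*),\qquad \tau=\min\{t_i:Y_{t_i}\notin C'\},
$$

where $\min\emptyset=\infty$. Write $\overline t=t_{i_*}$. Eventually $\overline t\le q^6\rho^2/a^2\le M_0$.

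A *schedule* is a sequence of positive integers $n_1\le\dots\le n_{k-2}=\overline t$. The test has three steps.

1. Sample up to the totals $n_1,n_2,\dots$ in turn, until the first $j$ for which $\tau\le n_j$ or $j=k-2$. The statistics $Y_{t_i}$ are computed only after the stage containing $t_i$ is complete.
2. If $\tau<\infty$, sample up to $M=n_j\vee\lceil q^{10}G\tau\rceil$, and stop and reject if $Y_M\notin C_1$. If $\tau=\infty$, sample up to $M_0$, and stop and accept if $Y_{M_0}\in C_0$.
3. If the test has not stopped, sample up to $\overline n$ and reject if and only if $Y_{\overline n}\notin C_1$.

**Lemma 2.6.** *Let $J(s)$ be the least $j$ with $n_j\ge\overline t\wedge(q^6\rho^2/s^2)$. Uniformly over schedules, the test above has error probabilities $o(\alpha)$, its expected sample size under $H_0$ is at most $(c(q)+o(1))n(0)$, and*

$$
E_{s,u,\sigma}N\le\max\{n_{J(s)},\,q^{16}n(s)\}+o(n(s))
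$$

*uniformly in $s\in[a,b]$, $u\in U$ and $\sigma$.*

*Proof.* For a given schedule, $M$ takes at most $i_*+k$ values, all in $[n(b),\overline n]$. So (2.8) and a union bound control the error probabilities. Under $H_0$, (2.11) gives $P(\tau<\infty)\le(i_*+1)(\varepsilon+o(1))\to0$, and then (2.10) and (2.16) apply.

Let $s\in[a,b]$. Apply (2.11) together with both directions of (2.5) for the homogeneous set $U'$. This gives

$$
\begin{aligned}
P_{s,u,\sigma}(Y_{t_i}\notin C')&\le\Phi(-(1-1/q)z_\varepsilon)+o(1)&&\text{if } t_i\le q^{-4}\rho^2/s^2,\\
P_{s,u,\sigma}(Y_{t_i}\in C')&\le\Phi(-(q-1)z_\varepsilon)+o(1)&&\text{if } t_i\ge q^{4}\rho^2/s^2.
\end{aligned}
$$

Eventually some $t_i$ lies between $q^4\rho^2/s^2$ and $q^6\rho^2/s^2$. Thus, with probability tending to 1 uniformly,

$$
q^{-4}\rho^2/s^2\le\tau\le q^6\rho^2/s^2 .
$$

On this event step 1 ends by stage $J(s)$, and

$$
q^6n(s)\le M\le\max\{n_{J(s)},\,q^{16}n(s)+1\}.
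$$

By (2.9) and a union bound over the values of $M$, step 3 is reached with probability $o(1)$. Since $\overline n=O(n(s))$, the result follows. □

**Theorem 2.7.** (a) *If $U$ is homogeneous, $k\ge3$ and $\kappa^{k-2}\le a/b$, then efficient $k$-stage tests exist.*

(b) *If $d=o(A^2)$, then efficient three-stage tests exist for arbitrary $U$.*

*Proof.* We first choose $U'$ and $\varepsilon$ so that $\rho\le qr_0$ eventually and

$$
\liminf G^{k-2}\ge b^2/a^2. \tag{2.17}
$$

In case (a), take $U'=U$. For fixed $\varepsilon<1/2$ we have $\limsup r(\varepsilon,1/2)/r_1\le\kappa$. Also, by (2.6), eventually

$$
r(\varepsilon,\tfrac12)\le r(\varepsilon,\alpha^{1+\beta})\le q\,r(1-\varepsilon,\alpha)\le qr_0. \tag{2.18}
$$

If $\varepsilon\to0$ slowly enough, then $\rho\le qr_0$ and $\liminf G\ge\kappa^{-2}$, which implies (2.17).

In case (b), let $U'$ be the unit sphere. The variable $|\theta+Z|^2$ has mean $d+|\theta|^2$ and variance $2d+4|\theta|^2$. For fixed $\varepsilon$, Chebyshev's inequality therefore gives

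$$
r(\varepsilon,\tfrac12)^2=O(\sqrt d) \tag{2.19}
$$

for the sphere and all its compact subsets. Meanwhile $r_0^2$ and $r_1^2$ are at least $z_\alpha^2\sim2A$. So if $\varepsilon\to0$ slowly enough, then $\rho=o(r_0)$ and $G\to\infty$.

Now use the schedule

$$
n_j=\overline t\wedge\lceil q^7G^j\rho^2/b^2\rceil .
$$

By (2.17), $n_{k-2}=\overline t$ eventually. If $J(s)=1$, then $n_{J(s)}\le q^7n(b)+1$. If $J(s)>1$, then $n_{J(s)-1}<\overline t\wedge(q^6\rho^2/s^2)$, and so

$$
n_{J(s)}\le Gn_{J(s)-1}+1\le q^6n(s)+1 .
$$

By Lemma 2.6 and Theorem 2.5, the inefficiency is at most $q^{16}\vee c(q)$. Let $q\downarrow1$ slowly along the sequence. □

## 3. Converse results

We first show that an efficient test must reach the sequential sample size one stage before its last. This is the property about which Bartroff [2] asked. No symmetry is assumed.

**Theorem 3.1.** *For arbitrary $U$, efficient $k$-stage tests satisfy*

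$$
N_{k-1}/n(s)\to1\quad\text{in $P_s$-probability, for each } s\in(a,b].
$$

*Consequently $k^*\ge3$.*

*Proof.* Fix $\delta\in(0,1)$. Since $a<s$, we can choose $\delta'>0$ with

$$
1-\delta+(a/s)^2(\delta+\delta')<1 .
$$

Let $m=\lfloor(1-\delta)n(s)\rfloor$ and $n=\lfloor(1+\delta')n(s)\rfloor$. Define $Q$ as in Lemma 2.4, with $s_i=s$ for $i\le m$ and $s_i=a$ for $m<i\le n$. Then $\limsup\sum s_i^2/r_1^2<1$.

By (2.1), the event $\{N_{k-1}\le m,\ N\le n\}$ belongs to $\mathcal F_m$, on which $Q$ and $P_s$ agree. Therefore

$$
P_s(N_{k-1}\le m)\le Q(N\le n)+P_s(N>n)\to0
$$

by Lemma 2.4 and (2.14). Together with $N_{k-1}\le N$ and (2.14), this proves the first claim.

If $k\le2$, the law of $N_{k-1}$ does not depend on $s$. The claim then cannot hold for two different values of $s$. □

For homogeneous $U$, samples below the detection threshold cannot distinguish effect sizes with certainty. Recall that two sequences of laws are *mutually contiguous* if the same sequences of events have probability tending to zero under both.

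**Lemma 3.2.** *Let $U$ be homogeneous, and fix $\varepsilon\in(0,1/2)$, $\lambda<1$ and $s>0$. If $s\sqrt n\le\lambda\,r(\varepsilon,1/2)$, then $P_s$ and $P_0$ are mutually contiguous on $\mathcal F_n$.*

*Proof.* Given an event in $\mathcal F_n$, take its conditional probability given the sufficient statistic $\sqrt n\,\overline X_n$, and average this function over the symmetry group of $U$. The result is a one-observation test. Its size is the $P_0$-probability of the event, and its power at every point of $s\sqrt n\,U$ is the $P_s$-probability of the event.

Suppose contiguity fails in one direction. Then there are $\eta\in(0,\varepsilon]$ and a subsequence along which, for each fixed $x<\eta$, eventually

$$
r(x,1-\eta)\le s\sqrt n\quad\text{or}\quad r(1-\eta,x)\le s\sqrt n .
$$

Choose $1<q<1/\lambda$ and $x\le x_0(q,\eta)$. In either case (2.6) and monotonicity give $r(\varepsilon,1/2)\le qs\sqrt n<r(\varepsilon,1/2)$, a contradiction. □

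This limits the rate at which the stages of an efficient test can grow.

**Lemma 3.3.** *Let $U$ be homogeneous, and suppose that $\liminf r(\varepsilon,1/2)/r_1>\kappa'>0$ for some fixed $\varepsilon\in(0,1/2)$. Put $b_j=(\kappa')^{j-1}b$. For efficient $k$-stage tests, every $j\le k$ with $b_j\ge a$, and every $q>1$,*

$$
P_s\{N_j\le q\,n(b_j)\}\to1\qquad\text{for each } s\in\{0\}\cup[a,b_j].
$$

*Proof.* We may assume that $q$ is so close to 1 that $\sqrt q\,\kappa'<\liminf r(\varepsilon,1/2)/r_1$. Put $m_j=\lfloor q\,n(b_j)\rfloor$. If $s\le b_{j+1}$, then $s\sqrt{m_j}\le\sqrt q\,\kappa'r_1$. By Lemma 3.2,

$$
\text{the laws } P_s,\ 0\le s\le b_{j+1},\ \text{ are mutually contiguous on }\mathcal F_{m_j}. \tag{3.1}
$$

For $j=1$ the claim follows from (2.14) at $s=b$, since $N_1\le N$ and the law of $N_1$ does not depend on $s$. Assume the claim for some $j<k$ with $b_{j+1}\ge a$. The event $\{N_j\le m_j,\ N_{j+1}\le m_{j+1}\}$ belongs to $\mathcal F_{m_j}$ by (2.1). Its probability at $s=b_{j+1}$ tends to 1, by the induction hypothesis and (2.14). By (3.1) the same holds at every smaller $s$. □

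In particular, if $a\le s<b_j$, then (2.14) shows that more than $j$ stages are used with $P_s$-probability tending to 1. The extra stages are thus needed on typical samples.

**Theorem 3.4.** *Let $U$ be homogeneous. Efficient $k$-stage tests exist if and only if $k\ge3$ and $\kappa^{k-2}\le a/b$. Thus $k^*=3$ if $\kappa=0$, $k^*=\infty$ if $\kappa=1$, and otherwise*

$$
k^*=2+\left\lceil\frac{\log(b/a)}{\log(1/\kappa)}\right\rceil .
$$

*Proof.* By Theorems 2.7 and 3.1, it remains to exclude efficient $k$-stage tests when $k\ge3$ and $\kappa^{k-2}>a/b$. Choose $0<\kappa'<\kappa$ with $(\kappa')^{k-2}>a/b$. By (2.3), the hypothesis of Lemma 3.3 holds along a subsequence. We restrict attention to that subsequence and use the notation of the lemma's proof. Note that $b_{k-1}>a$.

Fix $s\in(a,b_{k-1}]$ and $\delta>0$. The event

$$
\{N_{k-2}\le m_{k-2},\ |N_{k-1}/n(s)-1|\le\delta\}
$$

belongs to $\mathcal F_{m_{k-2}}$. Its $P_s$-probability tends to 1 by Lemma 3.3 and Theorem 3.1. By (3.1), so does its $P_0$-probability. Hence $N_{k-1}/r_1^2\to1/s^2$ in $P_0$-probability for every $s\in(a,b_{k-1}]$, which is impossible. □

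To locate the critical dimension we need sets for which $\kappa$ can be computed. The next lemma uses the familiar truncated second moment method (cf. [14]).

**Lemma 3.5.** *Let $U$ be finite, put $\ell=\log|U|$, and let*

$$
B=\max\Big\{1,\ |U|^{-2}\sum_{u\ne v}\exp\big(2(\ell+A)\langle u,v\rangle\big)\Big\}.
$$

*If $\alpha\le x\le1/(10B)$ and $R=\sqrt{2\ell+2\log(1/x)}\ge5$, then $R-2\le r(x,1/2)\le R$.*

*Proof.* Given an observation $Y$, the test that rejects when $\max_u\langle u,Y\rangle>R$ has level at most $e^{\ell-R^2/2}=x$. Its power on $RU$ is at least $1/2$.

For the lower bound, let $r=R-2$ and

$$
\widetilde L=|U|^{-1}\sum_u\exp(r\langle u,Z\rangle-r^2/2)\,\mathbf 1\{\langle u,Z\rangle\le r+1\}.
$$

The diagonal terms of $E\widetilde L^2$ sum to at most $e^{-\ell+r^2/2+r}=e^{-R}/x$. The other terms sum to at most $|U|^{-2}\sum_{u\ne v}e^{r^2\langle u,v\rangle}$. This is at most $B$ by Hölder's inequality, because $r^2\le2(\ell+A)$. By the Cauchy–Schwarz inequality, the average power of a level-$x$ test on $rU$ is at most

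$$
\Phi(-1)+(xE\widetilde L^2)^{1/2}\le\Phi(-1)+(e^{-5}+0.1)^{1/2}<1/2. \qquad\square
$$

**Theorem 3.6.** (a) *If $d=o(A^2)$, then $k^*=3$ for every sequence of sets $U$.*

(b) *If $\liminf d/A^2>0$, then for every integer $k\ge3$ there are finite homogeneous sets $U$ with $k^*=k$.*

*In particular, three stages suffice for all sequences $U$ if and only if $d=o(\log^2(1/\alpha))$.*

*Proof.* Part (a) follows from Theorems 2.7 and 3.1.

For (b) we use a random linear code. Let $\kappa_0=(a/b)^{1/(k-2)}$. Choose integers $D$ so that $\ell=D\log2$ satisfies $\ell/(\ell+A)\to\kappa_0^2$. Then $t=2(\ell+A)=O(\sqrt d)$. Let $g_1,\dots,g_d$ be independent and uniform on $\mathbb F_2^D$, and put

$$
u_w=d^{-1/2}\big((-1)^{w\cdot g_1},\dots,(-1)^{w\cdot g_d}\big),\qquad w\in\mathbb F_2^D .
$$

These vectors form an orbit of a group of diagonal sign matrices. They are distinct except with probability at most $2^{D-d}\to0$. For $w\ne w'$, the inner product $\langle u_w,u_{w'}\rangle$ is the average of $d$ independent symmetric signs, so

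$$
E\exp(t\langle u_w,u_{w'}\rangle)=\cosh(t/d)^d\le e^{t^2/(2d)}=O(1).
$$

By Markov's inequality, we can fix the $g_i$ so that $U=\{u_w\}$ has $2^D$ elements and $B=O(1)$.

Lemma 3.5 now gives $r_1^2\sim2(\ell+A)$, and $r(\varepsilon,1/2)^2\sim2\ell$ for every small fixed $\varepsilon$. Hence $\kappa=\kappa_0$, and Theorem 3.4 gives $k^*=k$. If $d/A^2$ does not tend to zero, apply (b) along a subsequence to obtain the last assertion. □

## 4. Extensions and examples

When fewer than $k^*$ stages are available, one would like to know how much is lost. Let $e_k$ be the infimum of the inefficiency over sequences of $k$-stage tests. We consider homogeneous sets for which

$$
r(x,\tfrac12)/r_1\to\kappa>0\quad\text{for every fixed } x\in(0,\tfrac12). \tag{4.1}
$$

This says that no test has nontrivial power below the detection threshold. Put $\Delta=2\log(b/a)$ and $h=2\log(1/\kappa)$, and define

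$$
\Psi_h(p)=\frac1p\int_0^p\max\{1,e^{w-h}\}\,dw=
\begin{cases}1,&p\le h,\\ (h+e^{p-h}-1)/p,&p>h.\end{cases}
$$

**Theorem 4.1.** *If $U$ is homogeneous and (4.1) holds, then for $k\ge4$,*

$$
\Psi_h(\Delta/k)\le e_k\le\Psi_h\big(\Delta/(k-3)\big).
$$

*Proof.* Parametrize $s\in[a,b]$ by $y=\log(n(s)/n(b))\in[0,\Delta]$.

The upper bound uses a randomly shifted geometric grid, a standard device in online bidding [8]. Take $U'$ and $\varepsilon$ as in case (a) of Theorem 2.7, so that $\liminf G\ge e^h$. Let $p=\Delta/(k-3)$, let $\xi$ be uniform on $[0,p)$, and use the schedule

$$
n_j=\overline t\wedge\big\lceil q^6e^{\xi+(j-1)p}\rho^2/b^2\big\rceil,\qquad 1\le j\le k-2 .
$$

Eventually $n_{k-2}=\overline t$. Let $W$ be the first nonnegative value among the numbers $\xi+(j-1)p-y$. It is uniform on $[0,p)$, and

$$
n_{J(s)}\le q^6e^W\rho^2/s^2+1\le(q^6e^{W-h}+o(1))\,n(s).
$$

Lemma 2.6 gives $e_k\le\max\{q^{16}\Psi_h(p),c(q)\}$. Now let $q\downarrow1$.

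For the lower bound, fix $0<\kappa'<\kappa$ and $s\in[a,b]$. Put $h'=2\log(1/\kappa')$ and $n=\lfloor e^{-h'}n(s)\rfloor$. We claim that the total variation distance between $P_s$ and $P_0$ on $\mathcal F_n$ tends to zero. Otherwise, averaging as in Lemma 3.2 gives, along a subsequence, invariant tests whose power on $s\sqrt n\,U$ exceeds their size by at least a fixed $\eta\in(0,1)$. Mixing such a test with one that always accepts or always rejects produces power $1/2$ and size at most $(1-\eta)/2$. Then $r((1-\eta)/2,1/2)\le\kappa'r_1$, contrary to (4.1).

Consider any $k$-stage tests in $\mathcal C(\alpha)$. Let $N^{(s)}$ be the first $N_j$ exceeding $n$, or $N$ if there is none. By (2.1) it is $\mathcal F_n$-measurable. Put

$$
g(y)=\min\big\{e^\Delta,\ \max\{1,N^{(s)}/n(s)\}\big\}.
$$

Since $N/n(s)\ge g(y)-(1-N/n(s))^+$, the claim and (2.15) give $E_sN/n(s)\ge E_0g(y)-o(1)$. By bounded convergence, the inefficiency is at least

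$$
\limsup\ \frac1\Delta\,E_0\int_0^\Delta g(y)\,dy. \tag{4.2}
$$

Let $x_j=\log(N_j/n(b))+h'$, with $x_0=-\infty$. By (2.18) and (4.1), $\liminf r_0/r_1\ge\kappa$. Lemma 2.4(a) then shows that $P_0(x_k>\Delta)\to1$. On that event the sets $[x_{j-1},x_j)\cap[0,\Delta]$, $1\le j\le k$, partition $[0,\Delta]$. Denote their lengths by $p_j$. On the $j$th set,

$$
g(y)=\min\big\{e^\Delta,\ \max\{1,e^{x_j-y-h'}\}\big\},
$$

which is a nondecreasing function of $x_j-y>0$. Its integral over that set is therefore at least $\int_0^{p_j}\max\{1,e^{w-h'}\}\,dw$. This expression is convex in $p_j$, and $\sum p_j=\Delta$. So (4.2) is at least $\Psi_{h'}(\Delta/k)$. Let $\kappa'\uparrow\kappa$. □

We now apply these results to sparse alternatives. Let $U_m$ consist of the vectors with exactly $m$ nonzero coordinates, each equal to $\pm m^{-1/2}$. It is homogeneous under signed permutations.

**Corollary 4.2.** *Let $U=U_m$.*

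(a) *If $m\ge\sqrt d$, then $k^*=3$.*

(b) *If $m=1$ and $\alpha=d^{-\gamma}$ with fixed $\gamma>0$, then*

$$
k^*=2+\left\lceil\frac{2\log(b/a)}{\log(1+\gamma)}\right\rceil .
$$

(c) *If $m=\lfloor d^{1-\zeta}\rfloor$ with fixed $\zeta\in(1/2,1)$, and $\log A=o(\log d)$, then $k^*=\infty$. Moreover, $e_k-1\sim k^{-1}\log(b/a)$ as $k\to\infty$.*

*Proof.* (a) Let $T$ be the size of the intersection of two independent uniformly chosen supports. It is hypergeometric, and so is dominated in convex order by a binomial variable with parameters $m$ and $m/d$ [13]. Under the invariant prior,

$$
EL_r(Z)^2=E\cosh(r^2/m)^T\le\exp\{(m^2/d)(\cosh(r^2/m)-1)\}.
$$

This is bounded when $r^2=O(\sqrt d)$, and level-$\alpha$ tests then have average power $O(\sqrt\alpha)$. Hence $r_1^2/\sqrt d\to\infty$. By (2.19), $\kappa=0$, and Theorem 3.4 applies.

(b) Lemma 3.5 applies with $\ell=\log(2d)$ and $B=1$. It gives $\kappa^2=1/(1+\gamma)$.

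(c) Write $r^2=2wm\log d$. Let $w_*=\zeta-1/2$ if $\zeta<3/4$, and $w_*=(1-\sqrt{1-\zeta})^2$ otherwise. For fixed $w<w_*$, the minimal sum of the two error probabilities tends to 1 ([14]; see [1], Theorem 1, for this form of the alternative).

For fixed $w\in(w_*,1)$, we use a counting test as in [9]. Put $v=\min\{4w,1\}$ and count the coordinates whose absolute value exceeds $\sqrt{2v\log d}$. The null mean of the count is $\nu_0=d^{1-v+o(1)}$. On $rU_m$ its mean is larger by

$$
\nu_1=d^{1-\zeta-(\sqrt v-\sqrt w)^2+o(1)}.
$$

The condition $w>w_*$ implies that $1-\zeta-(\sqrt v-\sqrt w)^2>(1-v)/2\ge0$. Reject when the count exceeds $\nu_0+\nu_1/2$. By Bernstein's inequality, there are $c,c'>0$ such that both error probabilities are eventually at most

$$
\exp\{-c\nu_1^2/(\nu_0+\nu_1)\}\le\exp(-d^{c'})\le\alpha .
$$

Thus $r_1^2$ and $r(x,1/2)^2$, for every fixed $x<1/2$, are asymptotic to $2w_*m\log d$. So (4.1) holds with $\kappa=1$. The assertions follow from Theorems 3.4 and 4.1, since $\Psi_0(p)=(e^p-1)/p=1+p/2+O(p^2)$. □

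Theorem 3.4 reduces the stage count for any other orbit to a fixed-sample calculation, for instance in the spiked matrix models of [11] or the sparse submatrix models of [7]. Three questions are left open. We have not required efficiency inside the indifference zone $0<s<a$. We have no formula for $k^*$ when $U$ is not homogeneous and $d$ is at least of order $A^2$. Finally, Lemma 2.3 relies on there being a single unknown variance, and does not cover a general unknown covariance matrix.
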